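# Oracle Estimation of Varying Coefficients with Several Nonstationary Smoothing Variables

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider pointwise estimation in a varying coefficient model where each coefficient has its own smoothing variable. Stationarity and mixing are replaced by a bound of order $n^g$ on the mean time that each smoothing variable, taken alone, needs to return to its current unit interval. We assume martingale difference errors, bounded coefficient functions of Hölder smoothness $\gamma\ge1$, and nondegeneracy and moment conditions on the one-step conditional law of the covariates. For $g<(3\gamma-1)/(5\gamma-1)$ we construct an estimator that is asymptotically equivalent to the local polynomial estimator of an oracle who knows the other coefficients, provided the bandwidth decreases polynomially and the oracle's design matrix is well conditioned. For $\gamma>1$ this covers any fixed number of centered random walks with suitably regular increments, which may be correlated with past errors. We then obtain asymptotic normality at the rate known for a single random walk. A lower bound shows that no result valid for all polynomial degrees can allow $\gamma<1$ at $g=1/2$, or $g>1/2$ at $\gamma=1$.

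KEY WORDS: Backfitting; Local polynomial; Local time; Oracle property; Return time; Unit root

## 1 INTRODUCTION

A linear regression becomes much more flexible when its coefficients may change with observed variables. If each coefficient depends on one variable only, the model remains easy to interpret, and one may hope for the accuracy of univariate smoothing. We study the model of Hastie and Tibshirani (1993),

$$Y_i=\sum_{l=1}^d f_l(X_{il})T_{il}+\sigma_i\varepsilon_i,\qquad i=1,\dots,n, \tag{1}$$

with $d$ fixed, smoothing variables $\mathbf X_i=(X_{i1},\dots,X_{id})^T$ and regressors $\mathbf T_i=(T_{i1},\dots,T_{id})^T$.

Yang, Härdle and Park (2002, Theorem 1) proved that a marginal integration estimator of $f_s(x)$ is asymptotically normal at the univariate rate; see also Yang, Park, Xue and Härdle (2006). Their covariates are strictly stationary and geometrically β-mixing. Later methods have the *oracle property*: to first order, they behave as if the other coefficient functions were known. Liu and Yang (2010) obtained it by spline-backfitted kernel smoothing of stationary mixing data, and Lee, Mammen and Park (2012) by smooth backfitting of independent data. For additive models with independent observations, Wahl (2014) and Gregory, Mammen and Wahl (2016) allow rougher or more numerous nuisance components.

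Many economic variables, however, behave like random walks. Regression on one such variable is well understood (Karlsen, Myklebust and Tjøstheim 2007; Wang and Phillips 2009), as are varying coefficients that share one integrated smoothing variable (Cai, Li and Park 2009). Several of them pose a new difficulty. A planar random walk visits a fixed square only about $\log n$ times, and in higher dimensions it eventually leaves for good. Thus the multivariate smoothers behind marginal integration and smooth backfitting have almost no data. For additive models, Schienle (2011) works with recurrence of pairs of covariates, and Dong and Linton (2018) treat one integrated covariate. We know of no oracle theorem for (1) with two or more integrated smoothing variables.

We prove such a theorem, and its recurrence condition involves one coordinate at a time. Given bounded, sufficiently smooth coefficients and a nondegenerate one-step conditional law of the covariates, neither stationarity, mixing nor a Markov property is needed. The covariates may react to past errors, and the unknown functions may be visited on an interval of growing length. Under the regularity conditions of Section 4, local linear estimation with $d$ random walks converges at rate $n^{-1/5}$, exactly as for $d=1$.

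The estimator smooths partial residuals, as in Linton (1997). The residual at time $i$ is formed by a stochastic gradient recursion that runs *backward* from the end of the sample. This makes the accumulated noise a martingale in forward time. Reverse-order gradient steps were used for linear autoregression by Jain, Kowshik, Nagaraj and Netrapalli (2021). The adjoint recursion in our proof is related to the decorrelating weights of Deshpande, Mackey, Syrgkanis and Taddy (2018), and the energy inequalities are of the kind found in Cesa-Bianchi, Long and Warmuth (1996). Our contribution is to control the bias on an expanding domain, by combining coordinatewise return times with a multiscale kernel.

Section 2 defines the estimator and states its asymptotic properties. Section 3 gives a lower bound, and Section 4 gives examples. The formal assumptions and all proofs are in the Appendix.

## 2 ESTIMATION OF VARYING COEFFICIENTS

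Let $(\mathcal F_i)$ be a filtration such that $(\mathbf X_i,\mathbf T_i,\sigma_i)$ is $\mathcal F_i$-measurable and $\varepsilon_i$ is $\mathcal F_{i+1}$-measurable. The law of the data may depend on $n$. We call the intervals $[j,j+1)$, $j\in\mathbb Z$, *cells*; the unit of length can be chosen freely for each coordinate. Let $I_{il}$ be the cell containing $X_{il}$, and define the truncated return time

$$R_{il}=\min\{j\ge1:\ X_{i+j,l}\in I_{il}\ \text{ or }\ i+j>n\}.$$

If desired, observations with $\mathbf X_i$ outside a given box made of cells may be discarded. For these we set all coordinates of $\mathbf X_i$ equal to a symbol $\partial$, at which every function vanishes, and put $I_{il}=\emptyset$, $\mathbf T_i=0$ and $Y_i=\sigma_i=0$.

Fix $s$, a point $x$ and a bandwidth $h$. In brief, assumptions A1–A5 of the Appendix require the following.

- The errors are martingale differences.
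- Given the past and $\mathbf X_i$, the vector $\mathbf T_i$ has bounded fourth moments and a nonsingular second moment matrix.
- Given the past and any one other smoothing variable, $X_{is}$ falls within $h$ of $x$ with probability of order at most $h$. Each smoothing variable has a conditional density bounded below on the cell it has just occupied.
- The conditional mean of $R_{il}$ is of order at most $n^g$.
- The $f_l$ are bounded, with Hölder smoothness $\gamma$.

Put $J=\lceil\log_2n\rceil$ and

$$k(y,z)=\frac1{J+1}\sum_{j=0}^J1\{\lfloor2^jy\rfloor=\lfloor2^jz\rfloor\},\qquad \omega_i=\frac1{1+|\mathbf T_i|^2}.$$

Let $\eta_0=n^{(g-1)/2}$, let $\delta$ be the largest power of $1/2$ not exceeding $\eta_0^{1/(2\gamma)}$, and let $\eta=n^{g-1/2}\delta^{\gamma-1}$. The step size $\eta$ is polynomially small exactly when

$$g<\frac{3\gamma-1}{5\gamma-1}. \tag{2}$$

Denote by $P_j$ the operation of averaging over dyadic intervals of length $2^{-j}$. Denote by $\Pi$ the $L^2$ projection onto piecewise polynomials of degree $\lceil\gamma\rceil-1$ on dyadic intervals of length $\delta$. For a vector of functions $r=(r_1,\dots,r_d)$, write

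$$r[i]=\sum_{l}r_l(X_{il})T_{il},\qquad r^-[i]=\sum_{l\ne s}r_l(X_{il})T_{il},\qquad \Phi_i=\big(T_{il}\,k(\cdot,X_{il})\big)_{l=1}^d .$$

Finally, let $n_0=n-\lceil n/\log n\rceil$ and $\mathcal T=\{n_0,\dots,n-1\}$. The estimator has three steps.

(i) *Forward pass.* Starting from $u^1=0$, compute

$$u^{i+1}=u^i+\eta_0\,\omega_i\,(Y_i-u^i[i])\,\Phi_i .$$

For $\tau\in\mathcal T$, define $\bar u_l^\tau$ cell by cell. On a cell visited by the $l$-th variable up to time $\tau$, it equals $u_l^i$, where $i\le\tau$ is the time of the last visit. Elsewhere it is zero.

(ii) *Backward pass.* Starting from $v^\tau=P_J\Pi\bar u^\tau$, compute

$$v^{i-1}=v^i+\eta\,\omega_i\,(Y_i-v^i[i])\,\Phi_i,\qquad i=\tau,\dots,1 .$$

For $i\le n_0$, let $\tilde Y_i$ be the average over $\tau\in\mathcal T$ of $Y_i-(v^i)^-[i]$.

(iii) *Smoothing.* Let $K$ be a bounded probability density on $[-1,1]$, $\mathbf p(u)=(1,u,\dots,u^p)^T$ and $U_i=(X_{is}-x)/h$. With $e_0=(1,0,\dots,0)^T$, set

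$$\hat f_s(x)=e_0^T\mathbf S_n^{-1}\sum_{i\le n_0}K(U_i)\mathbf p(U_i)T_{is}\tilde Y_i,\qquad \mathbf S_n=\sum_{i\le n_0}K(U_i)T_{is}^2\,\mathbf p(U_i)\mathbf p(U_i)^T. \tag{3}$$

The proofs apply equally if the average in (ii) is replaced by one independent uniform draw of $\tau$. Two passes through the data then suffice.

The oracle estimator $\hat f_s^o(x)$ is (3) with $\tilde Y_i$ replaced by $Y_i^o=f_s(X_{is})T_{is}+\sigma_i\varepsilon_i$. Let $\Lambda_n$ be the smallest eigenvalue of $\mathbf S_n$, and let

$$N_n=\sum_{i\le n_0}1\{|U_i|\le1\}(1+|\mathbf T_i|^4).$$

**Theorem 1** *Suppose that A1–A5 hold with $\gamma\ge1$ and with $g\ge0$ satisfying (2). There is a constant $c$ such that, on $\{\Lambda_n>0\}$,*

$$|\hat f_s(x)-\hat f_s^o(x)|\le\frac{(1+N_n)^{1/2}}{\Lambda_n}\;O_p\big\{(h+\eta)^{1/2}(\log n)^c\big\}. \tag{4}$$

*In particular, if $h\le n^{-a}$ for some $a>0$ and $1+N_n=O_p(\Lambda_n)$, then*

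$$\Lambda_n^{1/2}\{\hat f_s(x)-\hat f_s^o(x)\}\to0\quad\text{in probability}.$$

The normalization is random, and no growth rate is prescribed for the number of visits near $x$. Condition (2) allows $g<1/2$ for Lipschitz coefficients and $g<5/9$ for $\gamma=2$. For every $\gamma>1$ it allows some $g>1/2$, which is what random walks require.

Some regressors, such as lagged responses, are nondegenerate only given a more distant past. We then use an *interlaced* version. For $m\le\lceil\log^2n\rceil$, run (i) and (ii) separately on each of the $m$ residue classes of the time index, and pool the resulting $\tilde Y_i$ in (iii). Theorem 1 remains true if each class satisfies A1–A5 for its own filtration. It is also enough that each class be within total variation distance $o(1/m)$ of a sequence that does.

For the limit distributions, define

$$K^*(u)=e_0^T\Big(\int K\mathbf p\mathbf p^T\Big)^{-1}\mathbf p(u)K(u),\qquad b_s(x)=\frac{f_s^{(p+1)}(x)}{(p+1)!}\int u^{p+1}K^*(u)\,du .$$

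In the next two theorems $f_s$ is fixed and has a continuous $(p+1)$-th derivative near $x$.

**Theorem 2** *Suppose that A1–A5 and (2) hold with $\gamma\ge1$, and that no observations are discarded. Let $X_{is}=\xi_1+\dots+\xi_i$, where $(\xi_{i+1},\mathbf T_{i+1},\varepsilon_i)$ is independent of $\mathcal F_i$ and has a fixed law. Assume that $\xi_1$ has mean zero, finite variance and a bounded density, that $E\varepsilon_1^2=1$, and that $\sigma_i=\sigma(X_{is},\mathbf T_i)$ with $\sigma$ bounded and continuous. If $h\asymp n^{-1/(4p+6)}$, then*

$$\Big\{\sum_{i\le n_0}K(U_i)\Big\}^{1/2}\big\{\hat f_s(x)-f_s(x)-h^{p+1}b_s(x)\big\}\xrightarrow{\mathcal L}N\left(0,\ \frac{E\{T_{1s}^2\sigma^2(x,\mathbf T_1)\}}{(ET_{1s}^2)^2}\int K^{*2}\right).$$

*Jointly with this, $\sum_{i\le n_0}K(U_i)/(\sqrt n\,h)\xrightarrow{\mathcal L}L$, where $L$ is the occupation density at zero of a Brownian motion on $[0,1]$ with variance parameter $E\xi_1^2$. The two limits are independent.*

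The other smoothing variables enter Theorem 2 only through A1–A5. The next statement shows that Theorem 1 also covers stationary mixing data. Oracle limits of this form are already known (Liu and Yang 2010; Lee et al. 2012).

**Theorem 3** *Let $(\mathbf X_i,\mathbf T_i,\varepsilon_i)$ be strictly stationary and geometrically β-mixing. Let $\varepsilon_i$ be independent of $\mathcal F_i$ with mean 0 and variance 1, and let $\sigma_i=\sigma(\mathbf X_i,\mathbf T_i)$ be bounded. Discard the observations with $\mathbf X_i\notin[0,1)^d$. On this box, suppose that*

- *the density $\varphi$ of $\mathbf X$ is bounded away from zero and infinity;*
- *$E(|\mathbf T|^4\mid\mathbf X)$ is bounded, and $E(\mathbf T\mathbf T^T\mid\mathbf X)$ is uniformly positive definite;*
- *the $f_l$ are Lipschitz.*

*Suppose that the functions*

$$\mu_j(x_s)=\int_{[0,1)^{d-1}}E(T_s^2\sigma^j\mid\mathbf X=\mathbf x)\,\varphi(\mathbf x)\,d\mathbf x_{-s},\qquad j=0,2,$$

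*are continuous at $x\in(0,1)$. Take $m=\lceil\log^2n\rceil$, $g=0$, $\gamma=1$ and $h\asymp n^{-1/(2p+3)}$. Then the interlaced estimator satisfies*

$$\sqrt{nh}\,\{\hat f_s(x)-f_s(x)-h^{p+1}b_s(x)\}\xrightarrow{\mathcal L}N\Big(0,\ \frac{\mu_2(x)}{\mu_0^2(x)}\int K^{*2}\Big).$$

## 3 A LOWER BOUND

Some relation between return times and smoothness is unavoidable. The following result adapts the mixture method of Robins, Tchetgen Tchetgen, Li and van der Vaart (2009).

**Theorem 4** *Let $d=2$, $s=1$, $x=1/2$ and $h=n^{-1/(2p+3)}$. Suppose that $0<\gamma\le p+1$, $0\le g\le1$ and*

$$\gamma(1-g)<\frac{p+1}{2p+3}.$$

*Then no statistic $\check f$ satisfies $\sqrt{nh}\,\{\check f-\hat f_1^o(x)\}\to0$ in probability along all sequences of models that obey A1–A5 and have $\Lambda_n$ and $N_n$ of exact order $nh$ in probability.*

Theorem 1 holds for every $p$, while the right side above tends to $1/2$ as $p$ grows. Hence Theorem 1 cannot be extended to $\gamma<1$ when $g=1/2$, nor to $g>1/2$ when $\gamma=1$. For $g=1$ it fails for every $\gamma$. These are statements about the class A1–A5, since the designs in the proof are not random walks. The region between Theorems 1 and 4 remains open.

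## 4 EXAMPLES

The return time condition holds for martingales and their bounded perturbations. The increments need not be independent or stationary.

**Proposition 1** *Suppose that no observations are discarded and that $X_{il}$ differs from an $(\mathcal F_i)$-martingale $M_i$ by a uniformly bounded amount. Assume that, given $\mathcal F_i$ and with constants not depending on $i$ or $n$,*

- *$M_{i+1}-M_i$ has variance bounded away from zero and a bounded third absolute moment;*
- *$X_{i+1,l}-X_{il}$ has a density bounded away from zero on $[-1,1]$.*

*Then A4 holds for this coordinate with every $g>1/2$.*

**Corollary 1** *Let $d\ge2$ and $\mathbf X_i=\boldsymbol\xi_1+\dots+\boldsymbol\xi_i$, where the triples $(\boldsymbol\xi_{i+1},\mathbf T_{i+1},\varepsilon_i)$ are i.i.d. Assume that*

- *$E\boldsymbol\xi=0$, $E|\boldsymbol\xi|^3<\infty$, $E\varepsilon=0$ and $E\varepsilon^2=1$;*
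- *each coordinate of $\boldsymbol\xi$ has a density bounded away from zero on $[-1,1]$;*
- *the $s$-th coordinate of $\boldsymbol\xi$ has a bounded conditional density given any one other coordinate;*
- *$E(|\mathbf T|^4\mid\boldsymbol\xi)$ is bounded, and $E(\mathbf T\mathbf T^T\mid\boldsymbol\xi)$ is uniformly positive definite.*

*Let the $f_l$ have bounded Hölder norms of order $\gamma>1$ on $\mathbb R$, and let $f_s$, $\sigma$ and $h$ be as in Theorem 2. Then the conclusion of Theorem 2 holds for any tuning with $1/2<g<(3\gamma-1)/(5\gamma-1)$.*

For example, $\boldsymbol\xi$ may be Gaussian with any nonsingular covariance matrix, and $\mathbf T$ may be independent of $\boldsymbol\xi$ with finite fourth moments and $E\mathbf T\mathbf T^T$ nonsingular. The error $\varepsilon_i$ may depend on the next increment $\boldsymbol\xi_{i+1}$ in any way. One regressor may be an intercept.

Our assumptions exclude two constant regressors, and hence the pure additive model. They also exclude deterministic trends as smoothing variables. The remainder in (4) can decrease slowly, and we make no claim about small samples.

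## APPENDIX: PROOFS

### Preliminaries

Let $\kappa=\kappa_n\ge1$ be bounded by a power of $\log n$, and let $\mathcal F_0$ be trivial. The following conditions hold almost surely, for all $l$ and all relevant $i$.

A1: *$E(\varepsilon_i\mid\mathcal F_i)=0$, $E(\varepsilon_i^2\mid\mathcal F_i)\le1$ and $\sigma_i^2\le\kappa(1+|\mathbf T_i|^2)$.*

A2: *If observation $i+1$ is kept, then $E(|\mathbf T_{i+1}|^4\mid\mathcal F_i,\mathbf X_{i+1})\le\kappa$, and the smallest eigenvalue of $E(\mathbf T_{i+1}\mathbf T_{i+1}^T\mid\mathcal F_i,\mathbf X_{i+1})$ is at least $1/\kappa$.*

A3: *(a) For $l\ne s$, $P(|X_{i+1,s}-x|\le h\mid\mathcal F_i,X_{i+1,l})\le\kappa h$. (b) For Borel sets $B\subset I_{il}$, $P(X_{i+1,l}\in B\mid\mathcal F_i)\ge|B|/\kappa$.*

A4: *If observation $i$ is kept, then $E(R_{il}\mid\mathcal F_i)\le\kappa n^g$.*

A5: *On each cell that can be visited, $f_l$ and its derivatives up to order $\lceil\gamma\rceil-1$ are bounded by $\kappa$. The last of these is Hölder continuous with exponent $\gamma-\lceil\gamma\rceil+1$ and constant $\kappa$.*

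Lemmas A.1–A.4 are under the assumptions of Theorem 1, with $n$ large enough that $\eta,\eta_0\le1/4$. The symbol $\lesssim$ means inequality up to a constant times a power of $\log n$. We write $\operatorname{ave}$ for the average over $\tau\in\mathcal T$, and $\|\cdot\|_2$ for the Lebesgue $L^2$ norm.

Put $Q_0=P_0$ and $Q_j=P_j-P_{j-1}$. As an integral operator,

$$k=\sum_{j=0}^J\lambda_jQ_j,\qquad \lambda_j=\frac1{J+1}\sum_{j'=j}^J2^{-j'}\ge\frac{2^{-j}}{J+1}.$$

For vectors of square integrable functions that are constant on dyadic intervals of length $2^{-J}$, define

$$\langle r,r'\rangle=\sum_{l}\sum_{j=0}^J\lambda_j^{-1}\int Q_jr_l\,Q_jr_l',$$

with norm $\|\cdot\|$. Functions supported on different cells are orthogonal, and

$$\langle\Phi_i,r\rangle=r[i],\qquad \|\Phi_i\|^2=|\mathbf T_i|^2\le1/\omega_i .$$

Write $f=(f_1,\dots,f_d)$. Since the $f_l$ are Lipschitz on cells,

$$Y_i=(P_Jf)[i]+\nu_i,\qquad \nu_i=\rho_i+\sigma_i\varepsilon_i,\qquad |\rho_i|\lesssim|\mathbf T_i|/n,$$

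where $\rho_i$ is $\mathcal F_i$-measurable. By A1, $E\omega_i\nu_i^2\lesssim1$.

**Lemma A.1** *For an $\mathcal F_i$-measurable vector of functions $r$, put $\mathcal D=E(\omega_{i+1}r[i+1]^2\mid\mathcal F_i)$. Then*

$$E\big(1\{|U_{i+1}|\le1\}\,r^-[i+1]^2\mid\mathcal F_i\big)\lesssim h\mathcal D,\qquad \sum_l\int_{I_{il}}r_l^2\lesssim\mathcal D .$$

**Proof.** Condition on $\mathcal F_i$ and on a kept value of $\mathbf X_{i+1}$, and drop the time index. For a unit vector $a$, A2 and the Cauchy–Schwarz inequality give

$$\kappa^{-2}\le\{E(a^T\mathbf T)^2\}^2\le E\{\omega(a^T\mathbf T)^2\}\,E\{(1+|\mathbf T|^2)|\mathbf T|^2\}\le2\kappa\,E\{\omega(a^T\mathb|T)^2\}.$$

Hence $\sum_lE\{r_l^2(X_{i+1,l})\mid\mathcal F_i\}\le2\kappa^3\mathcal D$. The second assertion now follows from A3(b). For the first, use

$$r^-[i+1]^2\le|\mathbf T_{i+1}|^2\sum_{l\ne s}r_l^2(X_{i+1,l}),$$

followed by A2 and A3(a). ■

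The next lemma turns a bound on cumulative prediction error into a bound on the whole visited region, including cells that were left long ago.

**Lemma A.2** *Let $r^i$ be $\mathcal F_i$-measurable, and form $\bar r^\tau$ from $(r^i)$ by the last-visit rule of step (i). Then*

$$\operatorname{ave}E\|\bar r^\tau\|_2^2\lesssim n^{g-1}\sum_{i=1}^{n-1}E\,\omega_{i+1}\,r^i[i+1]^2 .$$

*The number $V$ of pairs (coordinate, cell) visited by time $n$ satisfies $EV\lesssim n^g$.*

**Proof.** Time $i$ is the last visit to $I_{il}$ up to $\tau$ for at most $R_{il}$ values of $\tau$. Therefore

$$\sum_{\tau\in\mathcal T}\|\bar r^\tau\|_2^2\le\sum_{i=1}^{n-1}\sum_lR_{il}\int_{I_{il}}(r^i_l)^2 .$$

The integral is $\mathcal F_i$-measurable. Apply A4, Lemma A.1 and $|\mathcal T|\ge n/\log n$.

A kept observation $i$ is the final visit to its cell only if $R_{il}=n+1-i$. By Markov's inequality this has probability at most $\kappa n^g/(n+1-i)$. Summation over $i$ and $l$ bounds $EV$. ■

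**Lemma A.3** *Let $e^\tau$ equal $P_Jf-v^\tau$ on the cells visited by time $\tau$, and zero elsewhere. Then*

$$\operatorname{ave}E\sum_{j=0}^J\lambda_j^{-2}\|Q_je^\tau\|_2^2\lesssim n^g\delta^{2\gamma-2}.$$

**Proof.** Put $r^i=P_Jf-u^i$ and $\alpha_i=r^i[i]$. Both are $\mathcal F_i$-measurable. Let $\Psi_i$ be the squared norm $\|\cdot\|^2$ of the restriction of $r^i$ to the cells visited by time $n$. On each cell $\int(Q_jf_l)^2\lesssim4^{-j}$, so $\Psi_1\lesssim V$. Along every sample path,

$$\begin{aligned}\Psi_{i+1}-\Psi_i&\le-2\eta_0\omega_i\alpha_i(\alpha_i+\nu_i)+\eta_0^2\omega_i(\alpha_i+\nu_i)^2\\&\le-\eta_0\omega_i\alpha_i^2-2\eta_0\omega_i\alpha_i\sigma_i\varepsilon_i+2\eta_0\omega_i\rho_i^2+2\eta_0^2\omega_i\nu_i^2 .\end{aligned}$$

By induction $E\|u^i\|^2<\infty$, so the term containing $\varepsilon_i$ is integrable and has mean zero. Sum over $i$ and use $EV\lesssim n^g=n\eta_0^2$. This gives

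$$E\sum_{i\le n}\omega_i\alpha_i^2\lesssim n\eta_0 .$$

Next,

$$\omega_{i+1}r^i[i+1]^2\le2\omega_{i+1}\alpha_{i+1}^2+2\|u^{i+1}-u^i\|^2,\qquad \|u^{i+1}-u^i\|^2\le\eta_0^2\omega_i(\alpha_i+\nu_i)^2 .$$

Lemma A.2 therefore yields

$$\operatorname{ave}E\|f-\bar u^\tau\|_2^2\lesssim n^g\eta_0\asymp n^g\delta^{2\gamma}. \tag{A.1}$$

Here and in the rest of this proof, norms are taken over the cells visited by time $\tau$. We also used $|f_l-P_Jf_l|\lesssim1/n$.

Put $w=f-\Pi\bar u^\tau=(f-\Pi f)+\Pi(f-\bar u^\tau)$, and let $w'$ be its derivative inside the intervals of length $\delta$. Taylor's formula gives $|f_l-\Pi f_l|\lesssim\delta^\gamma$ and $|(f_l-\Pi f_l)'|\lesssim\delta^{\gamma-1}$. Differentiation on the range of $\Pi$ has norm at most $C/\delta$. Thus

$$\delta^{-2}\|w\|_2^2+\|w'\|_2^2\lesssim V\delta^{2\gamma-2}+\delta^{-2}\|f-\bar u^\tau\|_2^2. \tag{A.2}$$

For $j\le J$ we have $Q_je^\tau=Q_jw$. If $2^{-j}\ge\delta$, then $4^j\|Q_jw\|_2^2\le\delta^{-2}\|w\|_2^2$. Otherwise, Poincaré's inequality on intervals of length $2^{1-j}\le\delta$ gives $4^j\|Q_jw\|_2^2\le C\|w'\|_2^2$. Since $\lambda_j^{-2}\le(J+1)^24^j$, the lemma follows from (A.1) and (A.2). ■

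**Lemma A.4** *Let $a_i$ be $\mathcal F_i$-measurable, with $a_i=0$ unless $i\le n_0$ and $|U_i|\le1$. Suppose that $\sum_ia_i^2(1+|\mathbf T_i|^2)\le A$ for a nonrandom number $A$. Then*

$$E\Big|\sum_ia_i(\tilde Y_i-Y_i^o)\Big|\lesssim\{A(h+\eta)\}^{1/2}.$$

**Proof.** Let $\Phi_i^-$ be $\Phi_i$ with its $s$-th component set to zero. Define the adjoint recursion

$$S_0=0,\qquad S_i=S_{i-1}-\eta\omega_iz_i\Phi_i+a_i\Phi_i^-,\qquad z_i=S_{i-1}[i].$$

Both $S_i$ and $z_i$ are $\mathcal F_i$-measurable, and neither depends on $\tau$.

Fix $\tau$ and put $e^i=e^\tau-(v^i-v^\tau)$ for $i\le\tau$. On the visited cells, $e^i=P_Jf-v^i$. The backward pass reads

$$e^{i-1}=e^i-\eta\omega_i(e^i[i]+\nu_i)\Phi_i .$$

Substituting both recursions, we get

$$\langle S_i,e^i\rangle-\langle S_{i-1},e^{i-1}\rangle=a_i(e^i)^-[i]+\eta\omega_iz_i\nu_i .$$

Sum over $i\le\tau$ and average over $\tau$. With $\rho_i^-=(f-P_Jf)^-[i]$, the result is

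$$\sum_ia_i(\tilde Y_i-Y_i^o)=\operatorname{ave}\Big\{\langle S_\tau,e^\tau\rangle-\eta\sum_{i\le\tau}\omega_iz_i\nu_i\Big\}+\sum_ia_i\rho_i^- . \tag{A.3}$$

We first bound $B=E\sum_{i\le n}\omega_iz_i^2$. It is finite, because the map $S\mapsto S-\eta\omega_iS[i]\Phi_i$ is a contraction, so that $\|S_i\|\le\sqrt{nA}$. Expanding the square gives

$$\|S_i\|^2-\|S_{i-1}\|^2\le-\eta\omega_iz_i^2+2a_iS_{i-1}^-[i]+2a_i^2|\mathbf T_i|^2 .$$

By the Cauchy–Schwarz inequality and Lemma A.1,

$$E\sum_i|a_iS_{i-1}^-[i]|\le A^{1/2}\Big(E\sum_i1\{|U_i|\le1\}S_{i-1}^-[i]^2\Big)^{1/2}\lesssim(AhB)^{1/2}.$$

Hence $\eta B\lesssim(AhB)^{1/2}+A$, which implies

$$\eta^2B\lesssim A(h+\eta). \tag{A.4}$$

Now consider the terms in (A.3). The sum $\eta\sum_{i\le\tau}\omega_iz_i\sigma_i\varepsilon_i$ is a martingale, and by A1 its second moment is at most $\kappa\eta^2B$. The approximation errors satisfy

$$\eta E\sum_i\omega_i|z_i\rho_i|\lesssim\eta(B/n)^{1/2},\qquad \sum_i|a_i\rho_i^-|\lesssim(A/n)^{1/2}\lesssim(A\eta)^{1/2}.$$

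It remains to bound the first term. A component of $S_i$ changes on a cell only when that cell is visited. The last-visit rule applied to $(S_i)$ therefore returns $S_\tau$ itself, and Lemma A.2 gives

$$\operatorname{ave}E\|S_\tau\|_2^2\lesssim n^{g-1}B .$$

By the definition of the inner product,

$$|\langle S_\tau,e^\tau\rangle|\le\|S_\tau\|_2\Big(\sum_j\lambda_j^{-2}\|Q_je^\tau\|_2^2\Big)^{1/2}.$$

The Cauchy–Schwarz inequality and Lemma A.3 yield

$$\operatorname{ave}E|\langle S_\tau,e^\tau\rangle|\lesssim(n^{2g-1}\delta^{2\gamma-2}B)^{1/2}=\eta B^{1/2}.$$

This step needs no independence between the two passes. Together with (A.4), these bounds prove the lemma. ■

### Proof of main results

**Proof of Theorem 1.** Let $a_i$ be any component of $K(U_i)\mathbf p(U_i)T_{is}1\{i\le n_0\}$. Put

$$A_i=\sum_{i'\le i}a_{i'}^2(1+|\mathbf T_{i'}|^2),\qquad D_j=\sum_ia_i1\{A_i\le2^j\}(\tilde Y_i-Y_i^o).$$

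Then $A_n\le CN_n$, and A2 gives $P(A_n>n^2)\lesssim1/n$. Lemma A.4 applies to $D_j$ with $A=2^j$. Consequently

$$\Xi=\sum_{j=0}^{\lceil2\log_2n\rceil}2^{-j/2}|D_j|\quad\text{satisfies}\quad E\Xi\lesssim(h+\eta)^{1/2}.$$

On $\{A_n\le n^2\}$, take the smallest $j\ge0$ with $2^j\ge A_n$. This gives

$$\Big|\sum_ia_i(\tilde Y_i-Y_i^o)\Big|\le\{2(1+A_n)\}^{1/2}\,\Xi .$$

Since $\|\mathbf S_n^{-1}\|=1/\Lambda_n$, (4) follows. The last assertion holds because (2) makes $\eta$ polynomially small.

For the interlaced version, apply Markov's inequality to $\Xi$ in each class at probability level $1/(m\log n)$. Transfer the resulting bound by total variation where necessary, and add over the $m$ classes. The exceptional probability is $o(1)$, and the bound grows only by a power of $\log n$. ■

**Proof of Theorem 2.** We derive the oracle's limit by the local time method of Wang and Phillips (2009) and the martingale argument of Wang (2014). Let $W_n(t)=n^{-1/2}X_{\lfloor nt\rfloor,s}$, with Brownian limit $W$.

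Let $r$ be bounded and supported in $[-1,1]$, and let $q$ be continuous with $|q(y,\mathbf t)|\le C(1+|\mathbf t|^2)$. Put

$$\Gamma_n=\frac1{\sqrt nh}\sum_{i\le n_0}r(U_i)q(X_{is},\mathbf T_i),\qquad \bar\Gamma=Eq(x,\mathbf T_1)\int r .$$

We claim that, jointly for finitely many pairs $(r,q)$,

$$(W_n,\Gamma_n)\xrightarrow{\mathcal L}(W,\bar\Gamma L). \tag{A.5}$$

Let $\pi_j$ be the density of $\xi_1+\dots+\xi_j$. For centered i.i.d. variables with finite variance and bounded density, the local limit theorem states that $\sqrt j\,\pi_j(\sqrt j\,\cdot)$ converges uniformly to the normal density (Petrov 1975, Chapter VII). In particular, $\pi_j\le C/\sqrt j$. For $j\ge i+2$,

$$E\{r(U_j)q(X_{js},\mathbf T_j)\mid\mathcal F_i\}=h\,E'\!\int r(u)\,q(x+hu,\mathbf T')\,\pi_{j-i-1}(x+hu-\xi'-X_{is})\,du,$$

where $E'$ integrates over an independent copy $(\xi',\mathbf T')$.

Let $\phi_\epsilon$ be the $N(0,\epsilon^2)$ density, and define

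$$L_{n,\epsilon}=n^{-1}\sum_{i\le n}\phi_\epsilon(X_{is}/\sqrt n),\qquad L_\epsilon=\int_0^1\phi_\epsilon(W(t))\,dt .$$

Expand $E\Gamma_n^2$ and $E\Gamma_nL_{n,\epsilon}$ as double sums. Terms with $|i-j|\le1$, or with an index equal to 1, contribute $o(1)$, since $\sqrt nh\to\infty$. To the other terms apply the conditional formula and the local limit theorem. The resulting Riemann sums are dominated by the integrable function $C\{t(t'-t)\}^{-1/2}$ on $0<t<t'<1$. Hence

$$E\Gamma_n^2\to\bar\Gamma^2EL^2,\qquad E\Gamma_nL_{n,\epsilon}\to\bar\Gamma\,ELL_\epsilon,\qquad EL_{n,\epsilon}^2\to EL_\epsilon^2 .$$

It follows that $E(\Gamma_n-\bar\Gamma L_{n,\epsilon})^2\to\bar\Gamma^2E(L-L_\epsilon)^2$, which tends to zero with $\epsilon$. Donsker's theorem gives $(W_n,L_{n,\epsilon})\to(W,L_\epsilon)$ in law, and (A.5) follows.

Write $\hat L=\sum_{i\le n_0}K(U_i)/(\sqrt nh)$. By (A.5),

$$\mathbf S_n/(\sqrt nh)=\hat L\,ET_{1s}^2\int K\mathbf p\mathbf p^T+o_p(1).$$

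Moreover, $L>0$ almost surely, and the bound on $\pi_j$ gives $EN_n=O(\sqrt nh)$. Thus Theorem 1 applies. Combining it with Taylor's formula for $f_s$, we obtain

$$(\sqrt nh)^{1/2}\{\hat f_s(x)-f_s(x)-h^{p+1}b_s(x)\}=\frac{\sum_ic_{ni}\varepsilon_i}{\hat L\,ET_{1s}^2}+o_p(1), \tag{A.6}$$

where $c_{ni}=(\sqrt nh)^{-1/2}K^*(U_i)T_{is}\sigma_i1\{i\le n_0\}$. By (A.5),

$$\sum_ic_{ni}^2\xrightarrow{\mathcal L}H=L\,E\{T_{1s}^2\sigma^2(x,\mathbf T_1)\}\int K^{*2},$$

jointly with $W_n$, and $H$ is a function of $W$. Also $E\sum_ic_{ni}^4\to0$ and $n^{-1/2}E\sum_i|c_{ni}|\to0$.

Fix $C_0>0$, and set the $c_{ni}$ to zero from the first time their cumulative sum of squares would exceed $C_0$. For real $t$ and a step function $\psi$, consider the martingale differences

$$t\,c_{ni}\varepsilon_i+n^{-1/2}\psi(i/n)\,\xi_{i+1}.$$

They satisfy the conditional Lindeberg condition. Their total conditional variance $H_n'$ is bounded, and its cross term is $o_p(1)$. If $M_n'$ is their sum, the usual telescoping argument for the martingale central limit theorem gives $E\exp(\mathrm iM_n'+H_n'/2)\to1$ (Billingsley 1995, proof of Theorem 35.12).

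Any subsequential limit $(M,W)$ of the stopped sum $\sum c_{ni}\varepsilon_i$ and $W_n$ therefore satisfies

$$E\exp\Big\{\mathrm itM+\tfrac12t^2(H\wedge C_0)+\mathrm i\int\psi\,dW\Big\}=E\exp\Big(\mathrm i\int\psi\,dW\Big)$$

for all $\psi$. Thus, given $W$, the variable $M$ is $N(0,H\wedge C_0)$. Letting $C_0\to\infty$ in (A.6) proves the theorem. ■

**Proof of Theorem 3.** By β-mixing, each residue class is within total variation distance $(n/m)\beta(m)=o(1/m)$ of an i.i.d. sequence with the same marginal law. For that sequence A1–A3 and A5 follow from the hypotheses. A4 holds with $g=0$, because the return times are geometric. Hence the interlaced form of Theorem 1 applies.

Couple each class with its i.i.d. version and bound the variance of its sum. For bounded $r$ supported in $[-1,1]$ and $j=0,2$, this gives

$$\frac1{nh}\sum_ir(U_i)T_{is}^2\sigma_i^j=\mu_j(x)\int r+o(1)+O_p\{(m/nh)^{1/2}\}.$$

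The sum runs over the pooled indices, which omit a fraction $O(1/\log n)$ of the sample. Also $EN_n=O(nh)$. Thus $\sqrt{nh}\,\{\hat f_s(x)-\hat f_s^o(x)\}\to0$ in probability.

By Taylor's formula, the centered and normalized oracle equals

$$\mu_0(x)^{-1}\sum_ic_{ni}\varepsilon_i+o_p(1),\qquad c_{ni}=(nh)^{-1/2}K^*(U_i)T_{is}\sigma_i .$$

Here $\sum c_{ni}^2\to\mu_2(x)\int K^{*2}$ in probability and $E\sum c_{ni}^4\to0$. The martingale central limit theorem completes the proof. ■

**Proof of Theorem 4.** Put $G=\lceil n^g\rceil$ and $t=(nh)^{-1/2}=h^{p+1}$. Choose $\epsilon>0$ with $\gamma(1-g+2\epsilon)<(p+1)/(2p+3)$, and let $\mu=n^{-\epsilon}$.

Let the $X_{i1}$ be i.i.d. uniform on $[0,1)$. Independently, let the cell of $X_{i2}$ move cyclically through $G$ cells, advancing with probability $1/2$ at each step. Given the cells, the $X_{i2}$ are independent and uniform within them. The mean return time is $G$.

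Divide each cell into intervals $B$ of length $w=1/\lceil n/(\mu G)\rceil$, and attach independent random signs $\zeta_B$ to them. Choose a smooth function $0\le\phi\le1$, supported in $(-1,1)$, with $\int K^*\phi\ne0$. Let the $T_{i1}$ be independent random signs, and put $T_{i2}=T_{i1}\Theta_i$. Here the $\Theta_i$ are conditionally independent signs, with mean $\zeta_B\phi(U_i)/2$ when $X_{i2}\in B$. The errors are independent standard normal and $\sigma_i=1$. For every fixed $\zeta$, A1–A4 hold, and $\Lambda_n$ and $N_n$ are of order $nh$.

Let $0\le\chi_B\le1$ be a smooth bump supported inside $B$. It equals one except within distance $\mu w$ of the endpoints, and its $j$-th derivative is $O\{(\mu w)^{-j}\}$. Compare

$$H_0:\ f_1=f_2=0,\qquad H_1:\ f_1=t\phi\{(\cdot-x)/h\},\quad f_2=-2t\sum_B\zeta_B\chi_B .$$

Both satisfy A5, because $\gamma\le p+1$ and $t(\mu w)^{-\gamma}\to0$. After mixing over $\zeta$, the design has the same law under both hypotheses.

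With probability tending to one, every sojourn in a cell has length $O(\log n)$, so every cell contains $O\{(n/G)\log n\}$ observations. Given such a sequence of cells, an observation shares its interval $B$ with at least $j$ others with probability at most $(C\mu\log n)^j$. Hence, with probability tending to one, all intervals contain a bounded number of observations.

Call an observation *exceptional* if $|U_i|\le1$ and it either shares its interval or has $\chi_B(X_{i2})\ne1$. There are $O_p(nh\mu\log n)$ exceptional observations.

Now condition on the design. The $\zeta_B$ remain independent. Let $\mathbf m_B$ be the vector of regression values under $H_1$ for the observations in $B$.

- If $B$ contains no observation with $|U_i|\le1$, then $\zeta_B$ has conditional mean zero, and $E\mathbf m_B=0$.
- If $B$ contains only observation $i$, then $\zeta_B$ has conditional mean $\Theta_i\phi(U_i)/2$, and $E\mathbf m_B=t\phi(U_i)T_{i1}\{1-\chi_B(X_{i2})\}$.

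So $E\mathbf m_B=0$ unless $B$ contains an exceptional observation, and always $|\mathbf m_B|\le Ct$. With $\mathbf m_B'$ a conditionally independent copy, the chi-square divergence between the conditional laws of the responses satisfies

$$\log(1+\chi^2)=\sum_B\log E\exp(\mathbf m_B^T\mathbf m_B')\le\sum_B|E\mathbf m_B|^2+Cnt^4=O_p(\mu\log n)+\frac C{nh^2}.$$

This tends to zero, so the total variation distance between the two mixtures tends to zero.

On the other hand, $\sqrt{nh}\,\hat f_1^o(x)$ has limit $N(0,\int K^{*2})$ under $H_0$ and $N(\int K^*\phi,\int K^{*2})$ under $H_1$. A statistic equivalent to the oracle along all sequences of models would be equivalent uniformly in $\zeta$, and hence under both mixtures. It would then have two different limit laws, a contradiction. ■

**Proof of Proposition 1.** We use a Lyapunov function in the manner of Lamperti (1960). Let $y_j$ be $M_j$ minus the center of $I_{il}$, and fix $0<a<1$. For all real $z$,

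$$|1+z|^a\le1+az-\tfrac12a(1-a)z^2+C|z|^3 .$$

Hence there are constants $L_0$ and $c>0$ such that

$$E(|y_{j+1}|^a\mid\mathcal F_j)\le|y_j|^a-c|y_j|^{a-2}\qquad\text{when }|y_j|>L_0 .$$

Start at a stopping time with position $y$, and let $\theta$ be the time needed to enter $[-L_0,L_0]$, truncated at the end of the sample. By the supermartingale property, $|y_j|$ exceeds $\sqrt n$ during this period with probability at most $|y|^an^{-a/2}$. The expected sum of $|y_j|^{a-2}$ over the period is at most $|y|^a/c$. If $\sqrt n$ is not exceeded, each summand is at least $n^{a/2-1}$. Therefore

$$E\theta\le C|y|^an^{1-a/2}.$$

Enlarge $L_0$ so that $|y_i|\le L_0$. Whenever $|y_j|\le L_0$, the variable $X_{jl}$ is within a bounded distance of $I_{il}$. By the density bound, it enters $I_{il}$ during the next $L_1$ steps with conditional probability at least $c_1>0$, for constants $L_1$ and $c_1$. At the end of these steps, $|y|^a$ has bounded conditional mean.

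A cycle consisting of such an attempt and the next entrance to $[-L_0,L_0]$ thus has conditional mean length at most $Cn^{1-a/2}$. The probability that more than $j$ cycles are needed is at most $(1-c_1)^j$. Summing gives $E(R_{il}\mid\mathcal F_i)\le Cn^{1-a/2}$. Now take $a$ close to one. ■

**Proof of Corollary 1.** Let $\mathcal F_i$ be generated by the triples $(\boldsymbol\xi_{j+1},\mathbf T_{j+1},\varepsilon_j)$ with $j<i$. Then A1–A3 and A5 are immediate, and A4 follows from Proposition 1. The $s$-th increment has a bounded density, since its conditional density is bounded. Theorem 2 applies. ■

## REFERENCES

Billingsley, P. (1995), *Probability and Measure* (3rd ed.), New York: Wiley.

Cai, Z., Li, Q. and Park, J. Y. (2009), "Functional-Coefficient Models for Nonstationary Time Series Data," *Journal of Econometrics*, 148, 101-113.

Cesa-Bianchi, N., Long, P. M. and Warmuth, M. K. (1996), "Worst-Case Quadratic Loss Bounds for Prediction Using Linear Functions and Gradient Descent," *IEEE Transactions on Neural Networks*, 7, 604-619.

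Deshpande, Y., Mackey, L., Syrgkanis, V. and Taddy, M. (2018), "Accurate Inference for Adaptive Linear Models," *Proceedings of the 35th International Conference on Machine Learning*.

Dong, C. and Linton, O. (2018), "Additive Nonparametric Models with Time Variable and Both Stationary and Nonstationary Regressors," *Journal of Econometrics*, 207, 212-236.

Gregory, K., Mammen, E. and Wahl, M. (2016), "Optimal Estimation of Sparse High-Dimensional Additive Models," arXiv:1603.07632.

Hastie, T. J. and Tibshirani, R. J. (1993), "Varying-Coefficient Models," *Journal of the Royal Statistical Society Series B*, 55, 757-796.

Jain, P., Kowshik, S. S., Nagaraj, D. and Netrapalli, P. (2021), "Streaming Linear System Identification with Reverse Experience Replay," *Advances in Neural Information Processing Systems*, 34.

Karlsen, H. A., Myklebust, T. and Tjøstheim, D. (2007), "Nonparametric Estimation in a Nonlinear Cointegration Type Model," *Annals of Statistics*, 35, 252-299.

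Lamperti, J. (1960), "Criteria for the Recurrence or Transience of Stochastic Process. I," *Journal of Mathematical Analysis and Applications*, 1, 314-330.

Lee, Y. K., Mammen, E. and Park, B. U. (2012), "Projection-Type Estimation for Varying Coefficient Regression Models," *Bernoulli*, 18, 177-205.

Linton, O. B. (1997), "Efficient Estimation of Additive Nonparametric Regression Models," *Biometrika*, 84, 469-473.

Liu, R. and Yang, L. (2010), "Spline-Backfitted Kernel Smoothing of Additive Coefficient Model," *Econometric Theory*, 26, 29-59.

Petrov, V. V. (1975), *Sums of Independent Random Variables*, Berlin: Springer-Verlag.

Robins, J., Tchetgen Tchetgen, E., Li, L. and van der Vaart, A. (2009), "Semiparametric Minimax Rates," *Electronic Journal of Statistics*, 3, 1305-1321.

Schienle, M. (2011), "Nonparametric Nonstationary Regression with Many Covariates," SFB 649 Discussion Paper, Humboldt-Universität zu Berlin.

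Wahl, M. (2014), "A Theory of Nonparametric Regression in the Presence of Complex Nuisance Components," arXiv:1403.1088.

Wang, Q. (2014), "Martingale Limit Theorem Revisited and Nonlinear Cointegration," *Econometric Theory*, 30, 509-535.

Wang, Q. and Phillips, P. C. B. (2009), "Asymptotic Theory for Local Time Density Estimation and Nonparametric Cointegrating Regression," *Econometric Theory*, 25, 710-738.

Yang, L., Härdle, W. and Park, B. U. (2002), "Estimation and Testing for Varying Coefficients in Additive Models with Marginal Integration," SFB 373 Discussion Paper 2002,75, Humboldt-Universität zu Berlin.

Yang, L., Park, B. U., Xue, L. and Härdle, W. (2006), "Estimation and Testing for Varying Coefficients in Additive Models with Marginal Integration," *Journal of the American Statistical Association*, 101, 1212-1227.
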